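# AN ELEMENTARY PROOF OF THE STRONG APPROXIMATION OF THE EMPIRICAL ROC CURVE WHEN THE SLOPE IS LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

The empirical receiver operating characteristic (ROC) curve is computed from two independent samples of sizes $m$ and $n$. Hsieh and Turnbull (1996) state that, when $n/m\to\lambda>0$, its normalized error can be approximated on interior intervals by two independent Brownian bridges, with remainder $o(n^{-1/2}(\log n)^2)$ almost surely. We give a self-contained proof that uses no strong approximation theorem. It requires two conditions missing from the printed statement: the slope of the curve is locally Lipschitz, and $n/m-\lambda=o(n^{-1/2}(\log n)^{3/2})$. Examples show that the statement is false if either is dropped, and that no Hölder exponent below one can replace the first. With a Lipschitz slope and $n/m$ in place of $\lambda$, the remainder is $O(n^{-1/2}(\log n)^{3/2})$. Under the original conditions alone, it tends to zero in probability.

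*AMS subject classifications.* Primary 60F17; secondary 62G20, 62G30.

*Key words and phrases.* Brownian bridge, ordinal dominance curve, quantile coupling, ROC curve, strong approximation.

## 1. Introduction.

Suppose that a diagnostic measurement has distribution function $F$ among healthy subjects and $G$ among diseased ones. Independent random samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$ have empirical distribution functions $F_m$ and $G_n$. The ordinal dominance curve (ODC) is $R(t)=F(G^{-1}(t))$. Exchanging the populations and reflecting both axes gives the ROC curve, so it is enough to study the ODC. Write $r=R'$ and

$$D_n(t)=\sqrt n\,\{F_m(G_n^{-1}(t))-R(t)\}.$$

Hsieh and Turnbull (1996) base their limit theory for the area under the curve, and for their least squares and minimum distance estimators, on their Theorem 2.2. It asserts that there are, for each $n$, independent Brownian bridges $B_1$ and $B_2$ such that

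$$D_n(t)=\sqrt\lambda\,B_1(R(t))+r(t)B_2(t)+o\big(n^{-1/2}(\log n)^2\big)\quad\text{a.s.},\tag{1}$$

uniformly on $[a,b]\subset(0,1)$. They assume continuous densities, a locally bounded slope and $n/m\to\lambda>0$.

These assumptions do not imply (1), so the theorem cannot be proved exactly as printed. It can fail when $r$ is rough or when $n/m$ converges slowly. We prove (1), at its full rate, when $r$ is locally Lipschitz and $n/m$ converges quickly enough. This covers every binormal curve $\Phi(\mu+\sigma\Phi^{-1}(t))$ with, for example, $m=\lceil n/\lambda\rceil$. Here $\Phi$ is the standard normal distribution function.

The published argument quotes two deep results. One is the approximation of the empirical process due to Komlós, Major and Tusnády (1975), as given in Csörgő and Révész (1981). The other is an approximation of the quantile process from Csörgő (1983). Details are deferred to Hsieh and Turnbull (1992), which we have not seen. Applying the two results separately does not finish the proof, because it produces $B_1(F(G_n^{-1}(t)))$ instead of $B_1(R(t))$. Where $r(t)>0$, the two arguments differ by order $n^{-1/2}$, and so the two values differ by order $n^{-1/4}$.

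Our proof replaces both quoted theorems, and supplies this further step, with three calculus lemmas:

1. A single binomial inequality attaches normal variables both to counts and to order statistics.
2. Lévy's midpoint construction turns these variables into a bridge, and depends in a Lipschitz way on the square roots of the time increments.
3. A curve with Lipschitz slope acts in a Lipschitz way on those square roots.

The normal variables are read off at the random sample points, but the bridges are built at deterministic points. The $n^{-1/4}$ term therefore never appears.

The bisection scheme, with errors summed along a branch, is due to Komlós, Major and Tusnády (1975), and the midpoint construction to Lévy (1948). Brown, Carter, Low and Zhang (2004) also pass from data to normal variables by randomized quantile transforms on a tree. Our first lemma is of Tusnády's type; for the symmetric case see Carter and Pollard (2004) and the simplified treatment of Krishnapur (2020). We deduce it from a bound of Alfers and Dinges (1984), which we reprove by shortening the argument of Zubkov and Serov (2013).

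The process $D_n$ is also called the P–P plot process. Its weak convergence is known from Aly, Csörgő and Horváth (1987), and Beare and Kaji (2026) characterize convergence in $L^1$. Rates of approximation were studied by Beirlant and Deheuvels (1990). We have not been able to consult that paper and claim no priority for the rate itself.

The results are stated in Section 2. Section 3 contains the proof of the approximation, and Section 4 the two counterexamples.

## 2. The empirical ODC curve and its approximation.

We assume throughout the conditions of Hsieh and Turnbull: $F$ and $G$ have continuous densities $f$ and $g$, the slope $r(t)=f(G^{-1}(t))/g(G^{-1}(t))$ is defined and locally bounded on $(0,1)$, and $m=m(n)$ satisfies $n/m\to\lambda\in(0,\infty)$. In particular $g(G^{-1}(t))>0$, so $R$ is continuously differentiable on $(0,1)$.

Fix $0<a<b<1$. For bridges $B_1,B_2$, whose dependence on $n$ is not shown, put

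$$\Delta_n(\theta)=\sup_{a\le t\le b}\big|D_n(t)-\sqrt\theta\,B_1(R(t))-r(t)B_2(t)\big|.$$

**THEOREM 2.1.** *On the probability space of the data, enlarged by independent randomization, there are for each $n$ two independent Brownian bridges with the following properties.*

(i) *$\Delta_n(\lambda)\to0$ in probability.*

(ii) *If $r$ is Lipschitz on a neighborhood of $[a,b]$, then*
$$\Delta_n(n/m)=O\big(n^{-1/2}(\log n)^{3/2}\big)\quad a.s.$$

(iii) *If, in addition to the condition in* (ii), *$n/m-\lambda=o(n^{-1/2}(\log n)^{3/2})$, then* (1) *holds uniformly on $[a,b]$.*

The slope is allowed to vanish. The Lipschitz condition is weaker than the usual conditions of Csörgő and Révész (1978) for the quantile process of the sample $F(Y_j)$. That sample has quantile function $R$, and their conditions require $t(1-t)|r'(t)|/r(t)$ to be bounded.

The next theorem shows that neither added condition can be omitted.

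**THEOREM 2.2.** *In each case below the standing conditions hold with $\lambda=1$, but* (1) *fails for every choice of probability space and independent bridges.*

(i) *For each $\gamma\in(0,1)$ there are $F$ and $G$, with $r$ Hölder continuous of order $\gamma$ and $1/2\le r\le3/2$, such that for $m=n$ the remainder $\Delta_n(1)$ is not $o_p(n^{-\gamma/2})$.*

(ii) *If $F=G=\Phi$ and $n/m-1\sim1/\log n$, then $\Delta_n(1)$ is not $O_p(n^{-1/4})$.*

## 3. Construction of the bridges.

### 3.1. *A binomial inequality.*

Let $\beta_{N,p}$ be the binomial $(N,p)$ distribution function. For an integer $0\le s\le N$, call a real number $z$ a *score* for $(s;N,p)$ if

$$\beta_{N,p}(s-1)\le\Phi(z)\le\beta_{N,p}(s).$$

Standard normal scores arise in two ways.

*Counts.* Let $S$ be binomial $(N,p)$ and let $\xi$ be an independent uniform variable. Then

$$\Phi^{-1}\big((1-\xi)\beta_{N,p}(S-1)+\xi\beta_{N,p}(S)\big)\tag{2}$$

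is standard normal and is a score for $(S;N,p)$.

*Order statistics.* Let $T$ be the $s$th smallest of $N-1$ independent uniform variables. Since $P(T>p)=\beta_{N-1,p}(s-1)$, the variable

$$\Phi^{-1}\big(\beta_{N-1,T}(s-1)\big)\tag{3}$$

is standard normal. One more trial adds either 0 or 1 success, so $\beta_{N,p}(s-1)\le\beta_{N-1,p}(s-1)\le\beta_{N,p}(s)$. Hence (3) is a score for $(s;N,T)$.

**LEMMA 3.1.** *If $z$ is a score for $(s;N,p)$ and $\sigma=\sqrt{Np(1-p)}$, then*

$$|s-Np-\sigma z|\le1+z^2\qquad\text{and}\qquad|\sqrt s-\sqrt{Np}|\le1+2|z|.$$

PROOF. If $\sigma=0$, then $s=Np$, so assume $\sigma>0$. Since $-z$ is a score for $(N-s;N,1-p)$, the first inequality reduces to

$$d\le\sigma z+z^2,\qquad\text{where }k=s-1,\quad d=k-Np.\tag{4}$$

If $k\le0$, then $d\le-\sigma^2$ and (4) holds. Otherwise $x=k/N$ lies in $(0,1)$. Put $y=p+\theta(x-p)$ and

$$J(p)=\int_0^1\frac{2(1-\theta)}{y(1-y)}\,d\theta,\qquad\zeta(p)=(x-p)\sqrt{NJ(p)}.$$

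Taylor's formula gives

$$\frac{\zeta^2}2=k\log\frac xp+(N-k)\log\frac{1-x}{1-p}.$$

Thus $e^{-\zeta^2/2}$ is a constant multiple of $p^k(1-p)^{N-k}$, and $\zeta'=-\sqrt N/\{p(1-p)\sqrt J\}$. With positive constants $c_1,c_2$ not depending on $p$, it follows that

$$\frac{\partial}{\partial p}\{\beta_{N,p}(k)-\Phi(\zeta(p))\}=p^k(1-p)^{N-k-1}\Big(\frac{c_1}{p\sqrt{J(p)}}-c_2\Big).$$

Both $p/y$ and $p/(1-y)$ increase with $p$. Hence $p^2J(p)$ increases and the last factor decreases. The difference $\beta_{N,p}(k)-\Phi(\zeta)$ tends to zero at $p=0$ and at $p=1$, and its derivative can change sign only from positive to negative. It is therefore nonnegative, which gives $\zeta\le z$.

Now let $v=\sqrt{N/J}$, so that $d=\zeta v\le zv$. By the mean value theorem, $v^2=Ny(1-y)$ for some $y$ between $p$ and $x$. Hence $|v^2-\sigma^2|\le|d|$. There are three cases.

- If $d>0$, then $z>0$ and $d^2\le z^2(\sigma^2+d)$. Thus $d(d-z^2)\le\sigma^2z^2$, which gives (4).
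- If $z<0$, then $d<0$ and $d^2\ge z^2(\sigma^2+d)$. Thus $\sigma^2z^2\le d(d-z^2)\le(z^2-d)^2$, which gives (4).
- If $d\le0\le z$, then (4) is immediate.

Finally, let $\delta=|\sqrt s-\sqrt{Np}|$. The first inequality yields $(\delta-|z|)(\sqrt s+\sqrt{Np})\le1+z^2$. The second factor is at least $\delta$, so $\delta-|z|\le\sqrt{1+z^2}\le1+|z|$. □

### 3.2. *The midpoint construction on a moving grid.*

A *grid* is a sequence $0=x_0\le x_1\le\dots\le x_{n+1}=1$. We measure the distance between grids by

$$\rho(x,y)=\max_{i<j}\big|\sqrt{x_j-x_i}-\sqrt{y_j-y_i}\big|.$$

Taking $i=0$ shows that $|x_l-y_l|\le2\rho(x,y)$ for every $l$.

Starting from $(i,j)=(0,n+1)$, split each index interval with $j-i\ge2$ at $k=\lfloor(i+j)/2\rfloor$, one generation after another. Each $k\in\{1,\dots,n\}$ splits exactly one interval. Whenever $k$ is given, $(i,j)$ denotes that interval. The set $A_l=\{k:i<l<j\}$ has at most one element in each generation, so $|A_l|\le\lceil\log_2(n+1)\rceil$. With $0/0=0$, define

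$$p_k(x)=\frac{x_k-x_i}{x_j-x_i},\qquad\sigma_k(x)=\sqrt{(x_j-x_i)\,p_k(x)(1-p_k(x))},$$

and define weights in $[0,1]$ by

$$\tau_{kl}(x)=\frac{x_l-x_i}{x_k-x_i}\quad(i<l\le k),\qquad\tau_{kl}(x)=\frac{x_j-x_l}{x_j-x_k}\quad(k<l<j).$$

Let $h$ be a function on $[0,1]$ that vanishes at 0 and 1. Inserting the knot $x_k$ changes its linear interpolant by a tent function, or by nothing if that knot is already present. Adding up the tents gives

$$h(x_l)=\sum_{k\in A_l}\tau_{kl}(x)\big[h(x_k)-h(x_i)-p_k(x)\{h(x_j)-h(x_i)\}\big].\tag{5}$$

When $h$ is a Brownian bridge $B$, the Markov property makes the bracketed terms independent $N(0,\sigma_k^2(x))$ variables. Set

$$W_l(x,z)=\sum_{k\in A_l}\tau_{kl}(x)\sigma_k(x)z_k,\qquad H(z)=\max_l\sum_{k\in A_l}(1+z_k^2).$$

For a fixed grid $x$ and independent standard normal $Z_1,\dots,Z_n$, the vector $(W_l(x,Z))_l$ therefore has the law of $(B(x_l))_l$.

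The next two lemmas are deterministic. In the first, $c$ records cumulative frequencies at the points $y$, while the bridge is built on a third grid $x$.

**LEMMA 3.2.** *Let $c,y,x$ be grids, with $c_l=c_{l'}$ whenever $y_l=y_{l'}$. Let $\nu>0$ be such that every $\nu c_l$ is an integer. Suppose that each $z_k$ is a score for $(\nu(c_k-c_i);\nu(c_j-c_i),p_k(y))$. Then*

$$\max_l\big|\sqrt\nu\,(c_l-y_l)-W_l(x,z)\big|\le H(z)\{\nu^{-1/2}+\rho(c,y)+3\rho(x,y)\}.$$

PROOF. Apply (5) on the grid $y$, with $h(y_l)=c_l-y_l$. The bracketed term is $e_k=c_k-c_i-p_k(y)(c_j-c_i)$. By Lemma 3.1,

$$|\sqrt\nu\,e_k-\sigma_k(y)z_k|\le\nu^{-1/2}(1+z_k^2)+\rho(c,y)|z_k|.$$

Summing over $A_l$ gives

$$|\sqrt\nu\,(c_l-y_l)-W_l(y,z)|\le H(z)\{\nu^{-1/2}+\rho(c,y)\}.$$

It remains to change the grid in $W_l$. For $i<l\le k$, let $v_1,v_2,v_3$ be the square roots of $x_l-x_i$, $x_k-x_l$ and $x_j-x_k$. Then

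$$\tau_{kl}(x)\sigma_k(x)=v_1\cdot\frac{v_1}{\sqrt{v_1^2+v_2^2}}\cdot\frac{v_3}{\sqrt{v_1^2+v_2^2+v_3^2}}.$$

Each fraction lies in $[0,1]$ and has gradient of length at most $1/v_1$. The product, extended by zero at $v_1=0$, is therefore 3-Lipschitz in $(v_1,v_2,v_3)$. Passing from $x$ to $y$ changes it by at most $3\sqrt3\,\rho(x,y)\le6\rho(x,y)$. The case $k<l<j$ is symmetric. Since $2|z_k|\le1+z_k^2$, we obtain $|W_l(x,z)-W_l(y,z)|\le3\rho(x,y)H(z)$. □

**LEMMA 3.3.** *Let $R$ be continuously differentiable on $[0,1]$, with $R(0)=0$, $R(1)=1$ and $0\le r=R'\le K$. Then, for all grids $x,y$,*

$$\rho(R(x),R(y))\le2\sqrt{K\rho(x,y)}.$$

*If $r$ is also $K$-Lipschitz, then $\rho(R(x),R(y))\le4\sqrt K\,\rho(x,y)$.*

PROOF. Corresponding increments of $R(x)$ and $R(y)$ differ by at most $4K\rho(x,y)$. This gives the first bound.

For the second, let $0\le s\le t\le1$ and $S=R(t)-R(s)$. Since $|(r^2)'|\le2Kr$ almost everywhere, $r^2$ varies by at most $2KS$ on $[s,t]$. Consequently

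$$|r(t)-r(s)|^2\le2KS,\qquad(t-s)r(t)^2\le\int_s^tr^2+2KS\le3KS.$$

For $\eta>0$, consider $\Psi(s,v)=\{\eta+R(s+v^2)-R(s)\}^{1/2}$ on the convex set where $s,v\ge0$ and $s+v^2\le1$. The last display gives $|\partial_s\Psi|\le\sqrt{K/2}$ and $|\partial_v\Psi|\le\sqrt{3K}$. The values of $\Psi$ at $(x_i,\sqrt{x_j-x_i})$ and $(y_i,\sqrt{y_j-y_i})$ thus differ by at most $(\sqrt{2K}+\sqrt{3K})\rho(x,y)$. Let $\eta\downarrow0$. □

### 3.3. *Proof of Theorem 2.1.*

*Reduction to grids.* Choose $0<a'<a$ and $b<b'<1$, with $r$ Lipschitz on $[a',b']$ in cases (ii) and (iii). Outside $[a',b']$, replace $r$ by a nonnegative, piecewise linear, continuous extension whose integrals over $[0,a']$ and $[b',1]$ are $R(a')$ and $1-R(b')$. This is possible even when one of these integrals is zero, because $R$ then has an extremum at $a'$ or $b'$ and $r$ vanishes there. Lemma 3.3 applies to the modified $R$, which is unchanged on $[a',b']$.

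Let $U_1<\dots<U_n$ be the ordered values of the uniform variables $G(Y_j)$, and put $U_0=0$, $U_{n+1}=1$. Define the grids

$$u_l=\frac l{n+1},\qquad x_l=R(u_l),\qquad w_l=R(U_l),\qquad M_l=\frac1m\#\{q\le m:F(X_q)\le w_l\}.$$

Almost surely, $G^{-1}(G(Y_j))=Y_j$ and no $F(X_q)$ equals an $F(Y_j)$. Hence, with $l=\lceil nt\rceil$,

$$D_n(t)=\sqrt n\,(M_l-w_l)+\sqrt n\,\{R(U_l)-R(t)\}\tag{6}$$

whenever $t\in[a,b]$ and $U_l\in[a',b']$.

*The bridges.* Reveal the $U_k$ in the order of splitting. Given the values revealed earlier, $p_k(U)$ is distributed as the $(k-i)$th smallest of $j-i-1$ independent uniforms. Formula (3) gives a score $Z_k$ for $(k-i;j-i,p_k(U))$ that is standard normal given the past. Thus $Z_1,\dots,Z_n$ are independent standard normal variables, determined by the $Y$ sample.

Next condition on the whole $Y$ sample and reveal the $M_k$ in the same order. Given the past, $m(M_k-M_i)$ is binomial with parameters $m(M_j-M_i)$ and $p_k(w)$. Formula (2), with a fresh uniform variable at each step, gives a score $Z'_k$ that is standard normal given the past and the $Y$ sample. Thus $Z'_1,\dots,Z'_n$ are independent standard normal variables, independent of $Z$.

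On the deterministic grids $x$ and $u$, set

$$B_1(x_l)=W_l(x,Z'),\qquad B_2(u_l)=-W_l(u,Z).$$

Fill in each gap between grid points by linear interpolation plus an independent Brownian bridge on that gap. Then $B_1$ and $B_2$ are independent standard Brownian bridges.

*Three union bounds.* Put $\varepsilon_n=\sqrt{(\log n)/n}$. With a suitable constant, each bound below fails with probability $O(n^{-2})$. By the Borel–Cantelli lemma, all of them hold almost surely.

1. $H(Z)+H(Z')=O(\log n)$. Indeed, $E\exp(\frac14\sum_{k\in A_l}Z_k^2)=2^{|A_l|/2}\le\sqrt{2n+2}$, and likewise for $Z'$. Apply Markov's inequality and sum over $l$.

2. $\rho(u,U)+\rho(M,w)=O(\varepsilon_n)$. Take any pair $i<j$ other than the trivial pair $(0,n+1)$. Then $U_j-U_i$ has the law of $U_{j-i}$, and $m(M_j-M_i)$ is binomial $(m,w_j-w_i)$ given the $Y$ sample. Apply the second inequality of Lemma 3.1 to the scores (3) and (2). Each of these $O(n^2)$ scores exceeds $3\sqrt{\log n}$ in absolute value with probability at most $2n^{-9/2}$.

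3. $L_n=\sup|B_1|+\sup|B_2|$ is $O(\sqrt{\log n})$, and both bridges oscillate by $O(\varepsilon_n)$, uniformly over intervals of length $O(1/n)$. To see this, write a bridge as a Brownian motion minus a linear function. Apply the reflection principle on $[0,1]$ and on each interval $[(l-1)/n,l/n]$.

*Conclusion.* Let $t\in[a,b]$ and $l=\lceil nt\rceil$. Then $|u_l-t|\le1/n$ and $U_l-t=O(\varepsilon_n)$, so (6) holds for all large $n$. Apply Lemma 3.2 twice, with $(c,y,x,\nu,z)$ equal to $(u,U,u,n+1,Z)$ and to $(M,w,x,m,Z')$. The three bounds give, almost surely and uniformly in $t$,

$$\sqrt n\,(U_l-t)=B_2(t)+O(\varepsilon_n\log n),\tag{7}$$

$$\sqrt m\,(M_l-w_l)=B_1(R(t))+O\big(\{\varepsilon_n+\rho(x,w)\}\log n\big).\tag{8}$$

Let $\omega$ be the modulus of continuity of $r$. The mean value theorem gives $R(U_l)-R(t)=\{r(t)+O(\omega(\varepsilon_n))\}(U_l-t)$. Substituting this, (7) and (8) into (6), we find for $\theta=\lambda$ or $\theta=n/m$ that

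$$\Delta_n(\theta)=O\Big(\{\varepsilon_n+\rho(x,w)\}\log n+\{\omega(\varepsilon_n)+|n/m-\theta|\}L_n\Big)\quad\text{a.s.}$$

Lemma 3.3 always gives $\rho(x,w)=O(\varepsilon_n^{1/2})$. Since $L_n=O_p(1)$, part (i) follows. If $r$ is Lipschitz, then $\rho(x,w)$ and $\omega(\varepsilon_n)$ are both $O(\varepsilon_n)$. Since $L_n=O(\sqrt{\log n})$ a.s., parts (ii) and (iii) follow. □

REMARK. If $r$ is locally Lipschitz on $(0,1)$, one sequence of bridges serves in (iii) for all intervals $[a,b]$. For the interval $[1/\kappa,1-1/\kappa]$, the proof shows that $\Delta_n(\lambda)$ exceeds $\kappa^{-1}n^{-1/2}(\log n)^2$ with probability at most $n^{-3/2}$ once $n$ is large. Let $\kappa=\kappa(n)$ tend to infinity slowly enough.

## 4. The need for the two conditions.

We now prove Theorem 2.2. In each example we find the behavior of a statistic of $D_n$ from the construction above. The law of that statistic is the same on every probability space.

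### 4.1. *A rough slope.*

Choose integers with $q_{\kappa+1}=2^{q_\kappa}$, and with $q_1$ so large that $\sum q_\kappa^{-\gamma}\le1/2$. Let

$$r(t)=1+\sum_\kappa q_\kappa^{-\gamma}\cos(2\pi q_\kappa t),\qquad R(t)=\int_0^tr,\qquad G=\Phi,\qquad F=R\circ\Phi.$$

The densities are continuous and $1/2\le r\le3/2$. The frequencies at least double at each step, so

$$|r(s)-r(t)|\le\sum_\kappa q_\kappa^{-\gamma}\min(2,2\pi q_\kappa|s-t|)=O(|s-t|^\gamma).$$

Take $q=q_\kappa\to\infty$ and $m=n=q^2$. Put $r_0(t)=r(t)-q^{-\gamma}\cos(2\pi qt)$. Bounding the lower frequencies by their derivatives and the higher ones by their amplitudes gives

$$|r_0(s)-r_0(t)|=O(|s-t|\log q+q^{-1}).\tag{9}$$

For a function $h$, let $T(h)$ be the average of $h(s')-h(s)$ over all $s\in(\mathbb Z+\frac14)/q$ with $[s,s']\subset[a,b]$, where $s'=s+1/(2q)$. There are about $(b-a)q$ such intervals. They are disjoint, and $r=r_0$ at their endpoints.

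A sum of bridge increments over disjoint intervals, with bounded weights, has bounded variance. Together with (9), this shows that for any Brownian bridge $B$,

$$T(B\circ R)=O_p(q^{-1}),\qquad T(rB)=T(r_0B)=O_p(q^{-1}\log q).\tag{10}$$

Thus, for every choice of bridges,

$$|T(D_n)|\le2\Delta_n(1)+O_p(q^{-1}\log q).\tag{11}$$

Now evaluate $T(D_n)$ by (6), in the construction of Section 3.3. Given the $Y$ sample, the summed increments of the first term form a centered binomial count divided by $\sqrt n$. That term therefore contributes $O_p(q^{-1})$. By (7) and (9), the second term is, uniformly in $t$,

$$r_0(t)B_2(t)+\frac{q^{-\gamma}}{2\pi}\big\{\sin(2\pi qt+2\pi B_2(t))-\sin(2\pi qt)\big\}+O_p\big(q^{-1}(\log q)^2\big).$$

The expression in braces equals $\cos(2\pi B_2(s))-1$ at $t=s$, and $1-\cos(2\pi B_2(s'))$ at $t=s'$. Using (10) and the continuity of the bridge, we obtain

$$q^\gamma T(D_n)\to_D\frac1{\pi(b-a)}\int_a^b\{1-\cos(2\pi B(t))\}\,dt.$$

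The limit is positive almost surely. Since $q^\gamma=n^{\gamma/2}$ and $\gamma<1$, inequality (11) proves part (i). □

### 4.2. *A slowly converging ratio.*

Here $R(t)=t$, so $\sqrt\theta B_1+B_2$ is $\sqrt{1+\theta}$ times a Brownian bridge. Divide $[a,b]$ into $K=\lfloor n^{1/4}\rfloor$ equal parts. Let $Q(h)$ be the Euclidean norm of the $K$ increments of $h$.

For a bridge $B$, the variable $Q(B)^2$ has mean $b-a+O(1/K)$ and variance $O(1/K)$. Also $|Q(h)-Q(\tilde h)|\le2\sqrt K\sup_{[a,b]}|h-\tilde h|$. Hence $\Delta_n(\theta)=O_p(n^{-1/4})$ implies

$$Q(D_n)=\sqrt{(1+\theta)(b-a)}+O_p(n^{-1/8}).$$

By Theorem 2.1(ii), this holds with $\theta=n/m$. If it also held with $\theta=1$, we would have $n/m-1=O(n^{-1/8})$, contrary to assumption. This proves part (ii). □
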